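\documentclass[a4paper, reqno, 10pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\sgn}{sgn}

\title[The look-ahead threshold of PAGTC]{The look-ahead threshold of past-aware centrality:\\ sampling, sketching and maximizing coverage functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Past-aware game-theoretic centrality (PAGTC) scores a node by its expected marginal contribution to a fixed set enlarged by some number of random nodes. We ask how large this number, the \emph{look-ahead depth}, must be before polynomially many exact scores reveal a near-optimal set of $r$ nodes. For coverage functions on $n$ nodes with arbitrarily many items, we show that the threshold is about $n/r$. With budget $n^a$ and depth $n^b$, the ratio $1-n^{-\Omega(1)}$ is attainable if $a+b>1$, while every algorithm using polynomially many scores has ratio bounded away from $1$ if $a+b<1$. The positive result rests on an exact sampler: scores of depth $\ell$ allow us to draw the hidden items covered by at most $\ell+1$ nodes, and this reach is optimal up to a constant factor. At full depth, the sampler approximates any coverage function on all sets within $1\pm\eps$ in polynomial time. We also show that, without look-ahead, $\exp(O(n^{1/4}\log^2 n))$ function values suffice for any fixed ratio below $1$.
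\end{abstract}

\maketitle

\section{Introduction}

Choosing $r$ nodes of a network so as to maximize a set function $f$ is the common form of facility location, sensor placement and influence maximization. When $f$ is monotone and submodular, the greedy algorithm attains a fraction $1-1/e$ of the optimum~\cite{NWF}, and no algorithm that evaluates $f$ polynomially many times does better on the whole class~\cite{NW}.

Zigliotto~\cite{Zig} proposed to replace the marginal gains of the greedy algorithm by \emph{past-aware game-theoretic centrality} (PAGTC). Given a set of nodes, called the past, one adds some random nodes to it and measures the expected marginal contribution of a candidate. These expectations can be computed exactly for several graph objectives, and selecting the node with the highest score guarantees a ratio of $r/(2r-1)$ in the submodular case. This is weaker than the greedy guarantee, but it concerns only one way of using the scores. An exact score summarizes a very large number of coalitions, and another rule might extract much more from it. We therefore ask: \emph{how many random nodes must be added to the past before polynomially many scores suffice to find a near-optimal set?} We call this number the \emph{depth} of the scores.

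We answer the question for \emph{coverage functions}, which measure the total weight of the items covered by a set of nodes. They include the monotone facility location objectives of~\cite{Zig} and the influence functions of~\cite{KKT}. We allow arbitrarily many items, and the algorithm does not see them.

Earlier work on this model uses function values, which correspond to depth zero. Chakrabarty and Huang~\cite{CH} recover all the items, with a number of queries that grows linearly with their number. Every coverage function has a small \emph{sketch} that approximates it on all sets~\cite{BDF}, and the optimal size of sketches is studied in~\cite{CGK}. However, the construction of~\cite{BDF} samples from the list of items, and \cite{CH} asks whether polynomially many queries can replace that list. Filmus, Schwartz and Smal~\cite{FSS} beat $1-1/e$ with polynomially many values when $r$ is a constant fraction of the number $n$ of nodes. For $r=n^a$ with $0<a<1$, we know of no previous algorithm that beats $1-1/e$ by a constant using polynomially many values or scores.

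We show that the critical depth is about $n/r$. Above it, polynomially many scores give a ratio tending to $1$. The main tool is a random procedure that enlarges the past one node at a time, until the nodes left outside are exactly those that cover one item. With scores of depth $\ell$, it returns each item covered by at most $\ell+1$ nodes with probability exactly proportional to its weight, whatever the other items are. The items covered by many more than $n/r$ nodes can be left to a small random part of the solution. At full depth the procedure reaches every item, so the sketching question of~\cite{CH} has a positive answer when values are replaced by scores.

Below the threshold, by any fixed power of $n$, we prove that every randomized algorithm using polynomially many scores has ratio bounded away from $1$. This holds for exact real answers and arbitrary pasts, although each score may still average exponentially many values. The same argument shows that the reach of the sampler is optimal up to a constant factor.

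Finally, we improve the upper bound at depth zero. For a fixed ratio below $1$, approximate inclusion--exclusion~\cite{LN} needs $n^{O(\sqrt r)}$ values, and the inversion argument of~\cite[Sec.~3.2]{FSS} can be adapted to use $n^{O(n/r)}$. The better of the two is $\exp(\widetilde O(n^{1/3}))$ for the worst budget. We reduce the exponent from $1/3$ to $1/4$.

Our maximization results count queries, not running time. Their last step is an exhaustive search, and some superpolynomial step is to be expected, since beating $1-1/e$ is NP-hard even for explicit coverage functions~\cite{Feige}. Sampling and sketching take polynomially many arithmetic operations.

Section~\ref{s:scores} describes the information carried by the scores of a coverage function. Section~\ref{s:sampling} presents the sampler and the sketch, which are applied to maximization in Section~\ref{s:max}. Section~\ref{s:lower} proves the lower bound and derives the threshold, and Section~\ref{s:conclusions} lists what remains open.

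\subsection{Notation}

Throughout, $V$ is a set of $n\ge2$ nodes, and $f(u|S)=f(S\cup\{u\})-f(S)$. We abbreviate $S\cup\{u\}$ and $S\setminus\{u\}$ to $S+u$ and $S-u$, and write $\ind[\,\cdot\,]$ for the indicator of a condition. For a budget $1\le r\le n$, we set $\opt=\max\{f(S):|S|=r\}$. A randomized algorithm has \emph{ratio} $\alpha$ if, for every coverage function $f$, it returns a set $S$ of $r$ nodes with $\E[f(S)]\ge\alpha\,\opt$. The notation $\widetilde O$ hides powers of $\log n$.

\section{Past-Aware Scores of Coverage Functions}
\label{s:scores}

\subsection{Coverage functions}

We identify an item with the set of nodes that cover it, merging items that are covered by the same nodes.

\begin{definition}
A \emph{coverage function} is a set function of the form
\[
f(S)=\sum_{T\subseteq V}w_T\,\ind[T\cap S\ne\varnothing],\qquad w_T\ge0 .
\]
The sets $T$ are the \emph{items}, $w_T$ is the \emph{weight} of $T$, and $|T|$ is its \emph{frequency}. The weight of the empty item does not affect $f$.
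\end{definition}

\begin{example}
Let $V$ be a set of candidate sites in a connected graph whose vertices are clients. Consider the facility location objective $f_\rho(S)=\sum_v\rho(d(S,v))$, where $\rho$ is nonnegative, nonincreasing, and zero beyond the diameter. It is a coverage function: each client $v$ and radius $l$ contribute the item $\{u\in V:d(u,v)\le l\}$, with weight $\rho(l)-\rho(l+1)$.
\end{example}

\begin{example}
In the independent cascade and linear threshold models, the influence of $S$ is the expected number of nodes reachable from $S$ in a random subgraph~\cite{KKT}. This is a coverage function whose items are the reverse reachable sets of~\cite{BBCL}, and there are typically exponentially many of them. Chen and Teng~\cite{CT} estimate Shapley centrality from samples of these sets. Section~\ref{s:sampling} goes in the opposite direction, from centrality scores to samples.
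\end{example}

\subsection{Look-ahead depth}

Let $P\subseteq V$, $u\notin P$ and $0\le j\le n-1-|P|$. Following~\cite{Zig}, the PAGTC of $u$ with past $P$ and coalition size $|P|+j$ is
\[
\phi_f^{\delta_{|P|+j}}(u|P)=\E\bigl[f(u|P\cup R)\bigr],
\]
where $R$ is a uniformly random $j$-subset of $V\setminus(P+u)$. Every other semivalue PAGTC with past $P$ is a convex combination of these scores.

\begin{definition}
A \emph{query of depth $\ell$} is a pair $(u,P)$ with $u\notin P$. Its answer is the list of the scores $\phi_f^{\delta_{|P|+j}}(u|P)$ for $0\le j\le\min\{\ell,\,n-1-|P|\}$.
\end{definition}

Queries may be chosen adaptively. A query of depth $0$ returns a marginal gain, so it is equivalent to a value query up to a factor $n$. The algorithm of~\cite{Zig} uses depth at most $r-1$.

For a polynomial $\pi$, define the following weighted count of the items left uncovered by $P$:
\begin{equation}
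\label{e:moments}
\mu_\pi(P)=\sum_{T\subseteq V}w_T\,\pi(|T|)\,\ind[T\cap P=\varnothing].
\end{equation}

\begin{lemma}
\label{l:scores}
Let $A=V\setminus(P+u)$. The answer to the query $(u,P)$ of depth $\ell$ determines, and is determined by, the sums
\[
\sum_{U\subseteq A}w_{U+u}\,\pi(|U|),\qquad \deg\pi\le\ell .
\]
The same holds for the differences $\mu_\pi(P)-\mu_\pi(P+u)$ with $\deg\pi\le\ell$.
\end{lemma}
\begin{proof}
Let $a=|A|$. The items counted by $f(u|P\cup R)$ are the sets $U+u$ with $U\subseteq A\setminus R$. Hence
\[
\binom aj\,\phi_f^{\delta_{|P|+j}}(u|P)=\sum_{U\subseteq A}w_{U+u}\binom{a-|U|}{j}.
\]
The polynomial $d\mapsto\binom{a-d}{j}$ has degree exactly $j$. For $j\le\min\{\ell,a\}$, these polynomials therefore span the restrictions to $\{0,\dots,a\}$ of the polynomials of degree at most $\ell$. The last claim follows by shifting the argument of $\pi$ by one.
\end{proof}

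\section{Sampling and Sketching}
\label{s:sampling}

Fix a past $P$ and a node $v\notin P$ with $f(v|P)>0$. We want to sample one of the items counted by $f(v|P)$. These are the sets $U+v$ with $U\subseteq A_0$, where $A_0=V\setminus(P+v)$. Let $s=|A_0|$. Replacing $\ell$ by $\min\{\ell,s\}$, we may assume that $\ell\le s$.

\subsection{Polynomial weights}

We shall move the nodes of $A_0$ into the past one at a time. If this were done in uniformly random order, a set $U$ of size $d$ would lie among the last $a$ nodes with probability $\binom ad/\binom sd$. Small items would thus be heavily favored. To undo this bias we would like to weight $U$ by
\[
F_a(d)=\binom sd\Big/\binom ad ,\qquad 0\le d\le a\le s,
\]
but Lemma~\ref{l:scores} only provides polynomial weights. For $\ell\le a\le s$, let $\pi_a$ be the polynomial of degree at most $\ell$ that agrees with $F_a$ at $0,1,\dots,\ell$. Note that $\pi_s\equiv1$. The next lemma shows that these polynomials remain under control beyond $\ell$.

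\begin{lemma}
\label{l:weights}
For every integer $d\ge0$ we have $\pi_a(d)\ge0$ and, if $a>\ell$,
\begin{equation}
\label{e:super}
(a-d)\,\pi_{a-1}(d)\le a\,\pi_a(d).
\end{equation}
\end{lemma}
\begin{proof}
For $0\le d<a$ we have $(a-d)F_{a-1}(d)=aF_a(d)$, and
\[
F_a(d+1)-F_a(d)=\frac{s-a}{a-d}\,F_a(d)=\frac{s-a}{a}\,F_{a-1}(d).
\]
Iterating this identity and using Newton's interpolation formula, we obtain
\[
\pi_a(d)=\sum_{j=0}^{\ell}\binom dj\prod_{i=0}^{j-1}\frac{s-a+i}{a-i}.
\]
All the products are nonnegative. Hence $\pi_a(d)\ge0$, and the coefficient $c_a$ of $d^\ell$ in $\pi_a$ is nonnegative.

If $a>\ell$, the polynomial $a\pi_a(d)-(a-d)\pi_{a-1}(d)$ has degree at most $\ell+1$ and vanishes at $0,\dots,\ell$. Its coefficient of $d^{\ell+1}$ is $c_{a-1}$. It therefore equals $c_{a-1}\,d(d-1)\cdots(d-\ell)$, which is nonnegative at every integer $d\ge0$.
\end{proof}

\subsection{An exact sampler}

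For $A\subseteq A_0$, define
\[
H(A)=\sum_{U\subseteq A}w_{U+v}\,\pi_{|A|}(|U|)\quad(|A|\ge\ell),
\qquad
W_d(A)=\sum_{\substack{U\subseteq A\\|U|=d}}w_{U+v}\quad(|A|\le\ell).
\]
By Lemma~\ref{l:scores}, each of these is obtained from the single query $(v,V\setminus(A+v))$. For $W_d$, this is because every function on $\{0,\dots,\ell\}$ is a polynomial of degree at most $\ell$.

Algorithm~\ref{a:sampler} follows the classical passage from counting to sampling~\cite{JVV}. Its first loop uses upper bounds and rejection in place of exact counts, as in~\cite{Huber}, with Lemma~\ref{l:weights} supplying the bounds.

\begin{algorithm}
\caption{Sampling an item from the scores of $v$.}
\label{a:sampler}
\begin{algorithmic}
\State $A\gets A_0$
\While{$|A|>\ell$}
  \State draw $u\in A$ with probability $H(A-u)/(|A|\,H(A))$
  \State with the remaining probability, \Return failure
  \State $A\gets A-u$
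\EndWhile
\State draw $d\in\{0,\dots,\ell\}$ with probability $\pi_\ell(d)\,W_d(A)/H(A)$
\While{$|A|>d$}
  \State draw $u\in A$ with probability $W_d(A-u)/((|A|-d)\,W_d(A))$
  \State $A\gets A-u$
\EndWhile
\State \Return $A+v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{t:sampler}
Algorithm~\ref{a:sampler} makes at most $n^2$ queries of depth $\ell$. It returns each item $T$ with $v\in T$, $T\cap P=\varnothing$ and $|T|\le\ell+1$ with probability exactly $w_T/f(v|P)$, and otherwise reports failure.
\end{theorem}
\begin{proof}
There are fewer than $n$ removals, each requiring fewer than $n$ queries, plus one initial query.

We check that the probabilities are well defined. For $|A|=a>\ell$, Lemma~\ref{l:weights} gives $H(A-u)\ge0$ and
\[
\sum_{u\in A}H(A-u)=\sum_{U\subseteq A}w_{U+v}\,(a-|U|)\,\pi_{a-1}(|U|)\le a\,H(A).
\]
For $|A|=\ell$ we have $H(A)=\sum_d\pi_\ell(d)W_d(A)$, and in the second loop $\sum_{u\in A}W_d(A-u)=(|A|-d)W_d(A)$. No denominator vanishes, because $H(A_0)=f(v|P)>0$ and choices of weight zero are never made.

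Along any sequence of removals the probabilities telescope. A given set $A$ of size $\ell$ is reached by $(s-\ell)!$ sequences, so the first loop ends at $A$ with probability
\[
\frac{H(A)}{\binom s\ell\,f(v|P)}.
\]
In the same way, given $A$ and $d$, the second loop ends at a given $d$-subset $U$ of $A$ with probability $w_{U+v}/W_d(A)$. Summing over the sets $A\supseteq U$, we find that $U+v$ is returned with probability
\[
\binom{s-d}{\ell-d}\frac{\pi_\ell(d)\,w_{U+v}}{\binom s\ell\,f(v|P)}
=\frac{\binom{s-d}{\ell-d}\binom sd}{\binom s\ell\binom \ell d}\cdot\frac{w_{U+v}}{f(v|P)}
=\frac{w_{U+v}}{f(v|P)}.\qedhere
\]
\end{proof}

\subsection{Sketching from scores}

We can now sparsify $f$ by importance sampling, as is done in~\cite{BDF} for an explicit list of items. Let $f_{\le d}$ denote the coverage function formed by the items of frequency at most $d$.

\begin{theorem}
\label{t:sketch}
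Let $0<\eps<1$ and $M=\lceil3(n+\ln(2/\eps))/\eps^2\rceil$. With $O(n^3M)$ queries of depth $\ell$, one can construct a coverage function $\tilde f$ with at most $nM$ items of positive weight such that, with probability at least $1-\eps$,
\[
\bigl|\tilde f(S)-f_{\le\ell+1}(S)\bigr|\le\eps f(S)\qquad\text{for all }S\subseteq V.
\]
In particular, for $\ell=n-1$ the function $\tilde f$ approximates $f$ within $1\pm\eps$ on every set.
\end{theorem}
\begin{proof}
Order the nodes so that $f(\{v_1\})\le\dots\le f(\{v_n\})$, and let $P_i=\{v_1,\dots,v_{i-1}\}$. Every nonempty item is counted by exactly one of the gains $f(v_i|P_i)$. For each $i$ with positive gain, run Algorithm~\ref{a:sampler} independently $M$ times with node $v_i$ and past $P_i$. Add each returned item to $\tilde f$ with weight $f(v_i|P_i)/M$. By Theorem~\ref{t:sampler}, $\E[\tilde f(S)]=f_{\le\ell+1}(S)\le f(S)$.

Fix $S$. If $f(S)=0$, then $\tilde f(S)=0$. Otherwise, an item obtained for the index $i$ can meet $S$ only if $S$ contains some $v_j$ with $j\ge i$, and then $f(v_i|P_i)\le f(\{v_i\})\le f(\{v_j\})\le f(S)$. Thus $M\tilde f(S)/f(S)$ is a sum of independent variables in $[0,1]$, with mean and variance at most $M$. By Bernstein's inequality, it deviates from its mean by more than $\eps M$ with probability at most $2e^{-\eps^2M/3}\le\eps e^{-n}$. A union bound over $S$ concludes the proof.
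\end{proof}

\section{Cardinality-Constrained Maximization}
\label{s:max}

For maximization, the frequent items need not be sampled at all. Throughout this section $0<\eps<1/4$, and we set
\[
\ell_\eps=\left\lceil\frac{2n}{\eps r}\ln\frac1\eps\right\rceil .
\]
The next lemma mixes an optimized solution with a uniformly random one, an idea also used in~\cite{FSS}.

\begin{lemma}
\label{l:round}
Let $f=f_1+f_2$ be a sum of coverage functions, where all the items of $f_2$ with positive weight have frequency greater than $\ell_\eps$. Given a function $\tilde f$, one can produce, with no further queries, a random set of $r$ nodes with expected value at least
\[
(1-\eps)\,\opt-2\eta,\qquad\text{where }\eta=\max_{|S|\le r}|\tilde f(S)-f_1(S)|.
\]
\end{lemma}
\begin{proof}
Let $t=\lfloor\eps r\rfloor$. Let $S$ maximize $\tilde f$ among the sets of size $r-t$, and let $R$ be a uniformly random $t$-subset of $V$. Return any set of $r$ nodes containing $S\cup R$. Its value is at least $f_1(S)+f_2(R)$.

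Let $S^*$ be optimal for $f$. A random $(r-t)$-subset of $S^*$ meets each item covered by $S^*$ with probability at least $1-\eps$. Hence $f_1(S)\ge(1-\eps)f_1(S^*)-2\eta$. If $t=0$, then $\ell_\eps>n$ and $f_2=0$. Otherwise $t\ge\eps r/2$, so $R$ misses each item of $f_2$ with probability at most $e^{-t\ell_\eps/n}\le\eps$. In both cases $\E[f_2(R)]\ge(1-\eps)f_2(S^*)$.
\end{proof}

\subsection{Maximization with look-ahead}

\begin{theorem}
\label{t:max}
There is an algorithm with ratio $1-4\eps$ that makes $O\bigl(n^3(n+\log(1/\eps))/\eps^2\bigr)$ queries of depth $\ell_\eps$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{t:sketch} with $\ell=\ell_\eps$, and then Lemma~\ref{l:round} with $f_1=f_{\le\ell+1}$. With probability at least $1-\eps$ we have $\eta\le\eps\,\opt$, so the ratio is at least $(1-\eps)(1-3\eps)$.
\end{proof}

\subsection{Maximization without look-ahead}

Simulating a query of depth $\ell_\eps$ by enumeration takes $n^{O(\ell_\eps)}$ values. We show that roughly the square root of this exponent is enough. Linial and Nisan~\cite{LN} approximate a union by a Chebyshev polynomial, and Diakonikolas, Kane and Ren~\cite{DKR} apply such polynomials only to inputs of small Hamming weight in order to learn disjunctions. Since we cannot inspect the items, we need to discard the frequent ones by a filter that can be evaluated through values of $f$.

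\begin{theorem}
\label{t:values}
There is a nonadaptive algorithm with ratio $1-3\eps$ that evaluates $f$ on $n^{O(k)}$ sets, where $k=\sqrt{\min\{r,\ell_\eps\}}\,\ln(2n/\eps)$. For fixed $\eps$ and every budget, this is at most $\exp(O(n^{1/4}\log^2n))$.
\end{theorem}
\begin{proof}
For an integer $d_0\ge2$, let $t=\lceil\sqrt{d_0}\,\ln(2n/\eps)\rceil$, let $\mathcal T_t$ be the Chebyshev polynomial of degree $t$, and set
\[
C(z)=\mathcal T_t\Bigl(\frac{d_0+1-2z}{d_0-1}\Bigr)\Big/\,\mathcal T_t\Bigl(\frac{d_0+1}{d_0-1}\Bigr).
\]
The denominator is at least $\frac12\bigl(\frac{\sqrt{d_0}+1}{\sqrt{d_0}-1}\bigr)^t\ge\frac12e^{2t/\sqrt{d_0}}\ge1/\delta$, where $\delta=\eps/(2n)$. Moreover, $|\mathcal T_t(y)|\le1$ for $|y|\le1$, and $|\mathcal T_t(y)|\le|2y|^t$ otherwise. Hence $C(0)=1$ and
\begin{equation}
\label{e:cheb}
|C(z)|\le\delta\quad(1\le z\le d_0),\qquad |C(z)|\le\delta\,(8z/d_0)^t\quad(z>d_0).
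\end{equation}

We first take $d_0=32\ell_\eps$. Draw independent sets $R_1,\dots,R_{2t}$, each containing every node independently with probability $4/d_0$. Call a nonempty item \emph{kept} if it is disjoint from at least $t$ of them, and define
\[
\tilde f(S)=\sum_{T\text{ kept}}w_T\bigl(1-C(|T\cap S|)\bigr).
\]
As a function of $T$, the indicator of being kept is a linear combination of the indicators $\ind[T\cap R_I=\varnothing]$, where $R_I=\bigcup_{i\in I}R_i$. Likewise, $1-C(|T\cap S|)$ is a linear combination of the indicators $\ind[T\cap U=\varnothing]$ with $|U|\le t$. Therefore $\tilde f$ is determined by the at most $4^t(n+1)^t$ numbers $f(V)-f(R_I\cup U)$.

Let $f_1$ consist of the kept items together with all other items of frequency at most $\ell_\eps$, and let $f_2=f-f_1$. An item of frequency at most $\ell_\eps$ meets each $R_i$ with probability at most $1/8$, so it fails to be kept with probability at most $4^t8^{-t}\le\delta$. A kept item $T$ causes an error of at most $w_T\max_{1\le z\le|T|}|C(z)|$, whatever $S$ is. For $|T|\le d_0$ this is at most $\delta w_T$. An item with $|T|=yd_0$ and $y>1$ is kept with probability at most $4^te^{-4ty}$, so by~\eqref{e:cheb} its expected error is at most $\delta w_T(32ye^{-4y})^t\le\delta w_T$. Altogether,
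\[
\E\Bigl[\max_S|\tilde f(S)-f_1(S)|\Bigr]\le2\delta f(V)\le\eps\,\opt,
\]
since $f(V)\le n\,\opt$. Lemma~\ref{l:round} now gives the ratio $1-3\eps$.

If $r<\ell_\eps$, we instead take $d_0=r+1$, keep all nonempty items, and set $f_1=f$, as in~\cite{LN}. For $|S|\le r$ only the first bound in~\eqref{e:cheb} is needed. Finally, $\min\{r,\ell_\eps\}=O(\sqrt n)$ for fixed $\eps$.
\end{proof}

\section{A Lower Bound on the Depth}
\label{s:lower}

We now show that the depth in Theorem~\ref{t:max} cannot be reduced substantially. We hide a good solution in the weights of very frequent items, in such a way that a small past almost never detects it. A large past does detect it, but only faintly, because it covers almost all of these items. We then mask the faint signal with random weights on items of low frequency.

\subsection{Two lemmas}

The first lemma states that a short combination of the quantities~\eqref{e:moments} cannot react strongly to large items while ignoring the small ones. Its proof combines two standard devices: a random restriction that turns few terms into low degree, as in~\cite{KP}, and symmetrization~\cite{MP}. A qualitative statement of this kind for $\ell=0$ underlies~\cite[Lemma~3.5]{CH}.

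\begin{lemma}
\label{l:extrapolation}
Let $D>\ell$ be an integer. Let $\Phi(T)$ be a sum of at most $2^{D-\ell}$ terms of the form $\pi(|T|)\,\ind[T\cap P=\varnothing]$, each with its own set $P$ and its own polynomial $\pi$ of degree at most $\ell$. If $|\Phi(T)|\le1$ whenever $|T|\le4D$, then for every $T$
\[
|\Phi(T)|\le\max\bigl\{1,(|T|/D)^{16D}\bigr\}.
\]
\end{lemma}
\begin{proof}
We use induction on $t=|T|$, and may assume $t>4D$. Let $b=\lfloor t/(4D)\rfloor\ge t/(8D)$, and let $U$ be a uniformly random subset of $T$ of size $2Db\le t/2$. If $|P\cap T|>D-\ell$, then $P\cap T\subseteq U$ with probability at most $2^{-(D-\ell+1)}$. We can therefore fix $U$ so that every term with $P\cap T\subseteq U$ has $|P\cap T|\le D-\ell$.

Split $U$ into $2D$ groups of size $b$. For $y\in\{0,1\}^{2D}$, let $T_y$ be obtained from $T$ by deleting the groups $i$ with $y_i=1$. The size $|T_y|$ is an affine function of $y$. The indicator $\ind[T_y\cap P=\varnothing]$ is zero if $P\cap T\not\subseteq U$, and is otherwise a product of at most $D-\ell$ of the variables $y_i$. Thus $\Phi(T_y)$ is a polynomial in $y$ of degree at most $D$.

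A product of $i$ distinct variables has average $\binom ji/\binom{2D}i$ over the vectors with exactly $j$ ones. Hence the average $G(j)$ of $\Phi(T_y)$ over these vectors is a polynomial in $j$ of degree at most $D$. Lagrange interpolation at $j=D,\dots,2D$ gives
\[
|\Phi(T)|=|G(0)|\le\sum_{j=D}^{2D}\frac{(2D)!/D!}{(j-D)!\,(2D-j)!}\,|G(j)|\le8^D\max_{D\le j\le2D}|G(j)|.
\]
The sets involved on the right have size at most $t-Db\le7t/8$. By induction, $|\Phi(T)|\le8^D(7t/(8D))^{16D}$, and we conclude because $8\,(7/8)^{16}<1$.
\end{proof}

The second lemma is a standard argument from adaptive sensing; compare~\cite{ACD}. We regard set functions as vectors. For a family $\mathcal S$ of sets, we write $\|\Phi\|_{\mathcal S}=(\sum_{T\in\mathcal S}\Phi(T)^2)^{1/2}$.

\begin{lemma}
\label{l:gauss}
Let $g$ have independent $\mathcal N(0,\sigma^2)$ entries on $\mathcal S$ and zero entries elsewhere, and let $\xi$ be a fixed vector. A deterministic procedure adaptively chooses a bounded number of vectors $\Phi_1,\Phi_2,\dots$. It receives the answers $\langle\Phi_i,g\rangle$ in one experiment and $\langle\Phi_i,g+\xi\rangle$ in another. Suppose that, whatever the answers are, every $\Phi$ in the span of the chosen vectors satisfies $|\langle\Phi,\xi\rangle|\le\zeta\|\Phi\|_{\mathcal S}$. Then the two sequences of answers are at total variation distance at most $\zeta/(2\sigma)$.
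\end{lemma}
\begin{proof}
Apply the Gram--Schmidt process for $\|\cdot\|_{\mathcal S}$ to the vectors as they are chosen. A residual of seminorm zero has answer zero in both experiments, by the hypothesis, and can be dropped. The other residuals give orthonormal vectors $\Psi_1,\Psi_2,\dots$, whose answers carry the same information as the original ones.

Given the earlier answers, $\Psi_i$ is fixed and orthogonal to the earlier directions. Its answer therefore has law $\mathcal N(0,\sigma^2)$ in the first experiment and $\mathcal N(c_i,\sigma^2)$ in the second, where $c_i=\langle\Psi_i,\xi\rangle$. The hypothesis applied to $\sum_ic_i\Psi_i$ gives $\sum_ic_i^2\le\zeta^2$. By the chain rule, the Kullback--Leibler divergence is at most $\zeta^2/(2\sigma^2)$, and Pinsker's inequality gives the claim.
\end{proof}

\subsection{Hard instances}

Hiding a parity from low-order statistics is the idea behind statistical query lower bounds for disjunctions~\cite{GHRU}, where the answers are approximate. Our answers are exact and also depend on the frequencies of the items. For this reason we use a pattern that changes sign under swaps of nodes, which preserve frequencies.

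\begin{theorem}
\label{t:lower}
Let $q\ge1$ and $1\le L\le r$ be integers, and let $N$ be an even integer with $\lceil r/L\rceil N\le n$. Set
\[
D=\ell+L+\lceil\log_2(3qn)\rceil,\qquad x=N/D.
\]
If $x\ge16$ and
\begin{equation}
\label{e:condition}
48\,q\le\Bigl(\frac{x}{48\log_2x}\Bigr)^{L},
\end{equation}
then no algorithm making at most $q$ queries of depth $\ell$ has ratio greater than $1-8^{-L}$.
\end{theorem}
\begin{proof}
\emph{The instance.} Write $r=BL+z$ with $0\le z<L$. Choose $B$ disjoint blocks of $N$ nodes, and $z$ further \emph{special} nodes, each with a singleton item of weight $1$. There is room for them because $L\le N$. All other items lie inside a block, and the blocks are generated independently as follows.

In a block, choose $2L$ distinct nodes $o_1,o_1',\dots,o_L,o_L'$ uniformly at random, and set
\[
\chi(T)=\prod_{i=1}^L\bigl(\ind[o_i'\in T]-\ind[o_i\in T]\bigr).
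\]
Each subset $T$ of the block of size $N/2$ receives the weight $(1-\chi(T))/\binom N{N/2}$. The function $\chi$ changes sign when $o_i$ and $o_i'$ are swapped, so these \emph{main} items have total weight $1$. The probability that a uniformly random set of size $N/2$ contains $L$ given nodes and avoids $L$ others is
\[
\gamma=\prod_{i=0}^{L-1}\frac{(N/2-i)^2}{(N-2i)(N-2i-1)}\ge4^{-L}.
\]

Let $\mathcal S$ be the family of the subsets of the block of size at most $4D$, including the empty set. Then $|\mathcal S|\le(eN/(4D))^{4D}\le x^{4D}$. Each $T\in\mathcal S$ receives the weight $\kappa+g_T$, where the $g_T$ are independent $\mathcal N(0,\sigma^2)$ variables and
\[
\kappa=\frac{\gamma}{16|\mathcal S|},\qquad\sigma=\frac{\kappa}{\sqrt{2B|\mathcal S|}}.
\]
Since $2^D\ge3n2^L$, we have
\begin{equation}
\label{e:sigma}
\frac1{2\sigma}\le12\sqrt n\,4^L\,x^{6D}\le4^Dx^{6D}.
\end{equation}

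Let $\mathcal G$ be the event that $|g_T|\le\kappa$ for all these items in all blocks. By Chebyshev's inequality, it has probability at least $1/2$. On $\mathcal G$, all weights are nonnegative, and the items of $\mathcal S$ weigh at most $\gamma/8$ per block. Outside $\mathcal G$ we extend the algorithm arbitrarily, so that it still makes at most $q$ queries and returns $r$ nodes.

\emph{The value of a block.} Say that a subset $S$ of a block is \emph{splitting} if it contains exactly one node of each pair $\{o_i,o_i'\}$. For $T$ uniformly random of size $N/2$, the main items covered by $S$ have weight $\theta(|S|)+\beta(S)$, where
\[
\theta(|S|)=\mathbb P[T\cap S\ne\varnothing],\qquad \beta(S)=\E\bigl[\chi(T)\,\ind[T\cap S=\varnothing]\bigr].
\]
If $S$ is not splitting, it is fixed by one of the swaps, and so $\beta(S)=0$. If $S$ is splitting, then $|\beta(S)|\le\min\{\gamma,2^{-|S|}\}$. Moreover, $\beta(\{o_1,\dots,o_L\})=\gamma$. Set
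\[
m=24D\log_2x,
\]
so that $2^{-m}\le\gamma/8$. Call $S$ \emph{revealing} if it is splitting and $|S|\le m$.

\emph{Revealing sets are rarely found.} Fix a block, the weights in all other blocks, and the random choices of the algorithm. A query $(u,P)$ with $u$ outside the block does not depend on the block. By Lemma~\ref{l:scores}, a query with $u$ inside it can be answered by \emph{consulting} two subsets $P'$ of the block. Consulting $P'$ means learning the block's contribution to $\mu_\pi(P')$ for $\pi(d)=1,d,\dots,d^\ell$. We also consult the part of the final solution that lies in the block, for a total of at most $3q$ sets. Call the block \emph{exposed} if one of them is revealing. We claim that this has probability at most $1/8$.

The weight vector of the block is $w^0+g+\xi$, where $w^0$ is deterministic, and $\xi$ equals $-\chi/\binom N{N/2}$ on the sets of size $N/2$ and zero elsewhere. Suppose first that the answers are computed from $w^0+g$. The consulted sets are then independent of the pairs. Each is revealing with probability at most $(2m/N)^L=(48\log_2x/x)^L$, so by~\eqref{e:condition} the block is exposed with probability at most $1/16$.

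To pass to the true answers, fix the pairs, and stop the procedure just before it consults a revealing set. We verify the hypothesis of Lemma~\ref{l:gauss} for the stopped procedure. A vector $\Phi$ in its span is a sum of at most $3q$ terms $\pi(|T|)\ind[T\cap P'=\varnothing]$, where $\deg\pi\le\ell$ and $P'$ is not revealing. Let $\Gamma$ be the group generated by the $L$ swaps, and set
\[
\bar\Phi(T)=2^{-L}\sum_{\tau\in\Gamma}\sgn(\tau)\,\Phi(\tau T).
\]
Since $\xi(\tau T)=\sgn(\tau)\xi(T)$, we have $\langle\Phi,\xi\rangle=\langle\bar\Phi,\xi\rangle$. The terms whose set $P'$ is not splitting cancel in $\bar\Phi$. What remains is a sum of at most $3q2^L\le2^{D-\ell}$ terms, all with $|P'|>m$.

This has two consequences. First, $\bar\Phi$ vanishes on all but a fraction $2^{D-m}$ of the sets of size $N/2$. Second, since $|\bar\Phi|\le\|\Phi\|_{\mathcal S}$ on $\mathcal S$, Lemma~\ref{l:extrapolation} and scaling give $|\bar\Phi|\le x^{16D}\|\Phi\|_{\mathcal S}$ everywhere. Hence
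\[
|\langle\Phi,\xi\rangle|\le\zeta\|\Phi\|_{\mathcal S},\qquad\zeta=2^{D-m}x^{16D}.
\]
By Lemma~\ref{l:gauss} and~\eqref{e:sigma}, adding $\xi$ changes the probability of stopping early by at most
\[
\frac{\zeta}{2\sigma}\le8^Dx^{22D}2^{-m}\le x^{-D}\le\frac1{16}.
\]
Averaging over the pairs proves the claim. Conditionally on $\mathcal G$, each block is therefore exposed with probability at most $1/4$.

\emph{The ratio.} On $\mathcal G$, the special nodes together with $o_1,\dots,o_L$ from every block show that
\[
\opt\ge Z:=B\bigl(\theta(L)+\gamma\bigr)+z,\qquad\text{and}\qquad Z\le B+L-1\le BL.
\]
Suppose that the solution has $s_0\le z$ special nodes and $s_i$ nodes in the $i$-th block. The function $\theta$ is concave, and $c=\theta(L+1)-\theta(L)$ lies in $[0,1]$. Since $\sum_{i\ge1}s_i\le BL+z-s_0$,
\[
s_0+\sum_{i=1}^B\theta(s_i)\le s_0+B\theta(L)+c\,(z-s_0)\le Z-B\gamma .
\]
In each block, the term $\beta$ adds at most $\gamma$ if the block is exposed and at most $\gamma/8$ otherwise. The items of $\mathcal S$ add at most $\gamma/8$. Given $\mathcal G$, the expected value of the solution is thus at most
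\[
Z-B\gamma+B\Bigl(\frac\gamma4+\frac\gamma8+\frac\gamma8\Bigr)\le Z\Bigl(1-\frac{\gamma}{2L}\Bigr)\le Z\,(1-8^{-L}).
\]
Some instance in $\mathcal G$ satisfies the same bound, and it is a coverage function.
\end{proof}

\subsection{The threshold}

Theorems~\ref{t:max} and~\ref{t:lower} together answer the question of the introduction.

\begin{theorem}
\label{t:threshold}
Fix $0<a<1$ and $0\le b\le1$, and let $r=\lceil n^a\rceil$ and $\ell=\lceil n^b\rceil$.
\begin{enumerate}
\item If $a+b>1$, then polynomially many queries of depth $\ell$ give the ratio $1-O(n^{-(a+b-1)/2})$.
\item If $a+b<1$, then for every $c>0$ there is $\eps>0$ such that, for all large $n$, no algorithm making at most $n^c$ queries of depth $\ell$ has ratio greater than $1-\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), apply Theorem~\ref{t:max} with $\eps=n^{-(a+b-1)/2}$. Then $\ell_\eps=n^{b-(a+b-1)/2+o(1)}\le\ell$ for large $n$.

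For (2), apply Theorem~\ref{t:lower} with $q=\lceil n^c\rceil$, $N=2\lfloor n/(2r)\rfloor$, and a constant $L>c/(1-a-b)$. Then $x=n^{1-a-b-o(1)}$, so~\eqref{e:condition} holds for large $n$, and we can take $\eps=8^{-L}$.
\end{proof}

\begin{remark}
The scores of~\cite{Zig} have depth up to $r-1$, which corresponds to $b=a$. This depth is enough for a ratio tending to $1$ when $a>1/2$. When $a<1/2$ it is not, however polynomially many such scores are combined. Note that Algorithm~\ref{a:sampler} uses pasts much larger than $r$.
\end{remark}

The lower bound also limits any improvement of Section~\ref{s:sampling}.

\begin{corollary}
\label{c:optimal}
\leavevmode
\begin{enumerate}
\item If $\ell=o(n)$, then no algorithm making $\mathrm{poly}(n,1/\eps)$ queries of depth $\ell$ approximates every coverage function on all sets within $1\pm\eps$ with probability at least $2/3$.
\item No algorithm making polynomially many queries of depth $\ell$ has, for all $n$ and $\ell$, the guarantee of Theorem~\ref{t:sampler} with the frequency bound $\ell+1$ replaced by $2^{18}\ell$.
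\end{enumerate}
\end{corollary}
\begin{proof}
In both parts we take $n$ large and even, $N=n$, $r=L=O(\log n)$ and $\eps=8^{-L}/4$. Suppose that a $(1\pm\eps)$-approximation can be computed with probability $2/3$. Compute $O(L)$ independent ones, maximize each, and return the best of the resulting sets according to $f$. This gives a ratio of at least $1-3\eps>1-8^{-L}$. It therefore suffices to check~\eqref{e:condition} for the total number $q$ of queries.

For (1), take $L=\lceil\log_2n\rceil$. Then $q$ is polynomial in $n$ and $x\to\infty$, so the right-hand side of~\eqref{e:condition} is superpolynomial.

For (2), suppose that the sampler makes $n^c$ queries. Take $n=2^{18}\ell$, so that it reaches every item, and $L=\lceil(c+3)\log_2n\rceil$. The proof of Theorem~\ref{t:sketch} gives $q=O(Ln^{c+2}64^L)$, so $48q\le128^L$ for large $n$. Also $D=\ell+O(\log n)\le2\ell$. Hence $x\ge2^{17}$ and $x/(48\log_2x)\ge128$.
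\end{proof}

\section{Conclusions and Future Work}
\label{s:conclusions}

We measured what exact past-aware scores reveal about a coverage function as their depth grows. Scores of depth $\ell$ give exact samples of the items of frequency at most $\ell+1$, and no procedure with polynomially many queries extends this reach by more than a constant factor. Since a solution with $r$ nodes only needs attention to items of frequency up to about $n/r$, near-optimal selection becomes possible when the product of budget and depth exceeds the number of nodes.

Some questions are not settled by our results. Below the threshold, the loss in Theorem~\ref{t:threshold} depends on the degree of the polynomial. We do not know whether every fixed ratio below $1$ can be reached there with polynomially many queries, or even whether $1-1/e$ can be beaten by a constant. For the same reason, we do not resolve the sketching question of~\cite{CH} for values and fixed $\eps$. We also do not know whether the exponent $1/4$ in Theorem~\ref{t:values} can be lowered. Finally, the sampler uses the fact that a single node of the past removes an item from all later scores. This fails for the complex contagion objectives of~\cite{Zig}, and it would be interesting to know whether they have a look-ahead threshold of their own.

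\end{document}
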